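# Unnoticed Disagreement and the Breakdown of Correct Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players learn an unknown state from public signals, and each takes it for granted that the other shares her view of the world. Murooka and Yamamoto (2023) show, in a linear model with normal noise, that a small permanent bias about the signal can then polarize beliefs. We show that no such bias is needed. In their environmental problem, even if both players know the true signal structure, every nontrivial analytic difference between their priors polarizes beliefs almost surely. In a general analytic model, one feedback coefficient γ decides the matter. If γ > 1, the players learn the state only when their posteriors become exactly equal in finite time. If γ < 1, correct learning is robust to small differences in priors. We also extend the non-convergence theorem for permanent biases to non-normal noise and nonlinear signals.

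**JEL Codes:** C73, D83, D90

**Keywords:** higher-order misspecification, heterogeneous priors, non-convergence, polarization

## 1 Introduction

People who watch the same data often start from different priors, and often do not know it. Two countries may assess the harm from pollution differently, while each assumes that the other agrees. This error looks harmless, since the weight of a full-support prior vanishes as data accumulate. But when actions are hidden, a player who misjudges her opponent's belief also misjudges his action, and so misreads the next signal. This paper shows that the resulting feedback can destroy learning.

We work in the double-misspecification model of Murooka and Yamamoto (2023), henceforth MY. Their players have a common prior, one of them is permanently wrong about a parameter of the signal, and neither notices the disagreement. MY's Proposition 2 shows that, in an environmental problem, any small optimism polarizes beliefs almost surely. It rests on their Proposition 3, which excludes convergence to an unstable steady state under three main assumptions. The noise is normal, the signal is linear in the state, and the shocks push beliefs off the stable manifold. We strengthen both results.

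Our main result, Proposition 3, treats a case in which the third assumption fails completely. Both players have the correct parameter, and only their priors differ. To first order a public shock then moves the two beliefs equally, which is the stable direction. Nevertheless, when the truth is unstable, the players learn it only if their posteriors become identical in finite time. This holds for every pair of Lipschitz priors with an analytic ratio, and no genericity condition is imposed. Proposition 4 shows that the instability threshold is sharp.

Proposition 2 removes normality and linearity from MY's Proposition 3. Without them, the posterior need not have a finite-dimensional sufficient statistic, so MY's reduction to a four-dimensional stochastic approximation is unavailable. We instead redraw one shock and compare the two resulting histories.

Together these results give a zero–one law for the environmental problem (Proposition 1). Within an explicit range of biases, the players learn the state almost surely if their views are identical, and are polarized almost surely otherwise.

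## 2 Double Misspecification with Heterogeneous Priors

### 2.1 Setup

The state space is $\Theta=[\underline\theta,\overline\theta]$, and the true state $\theta^*$ is a fixed interior point. In each period $t=1,2,\dots$, players $i=1,2$ take hidden actions in compact intervals $X_i$. Let $X=X_1\times X_2$. The public signal is
$$y^t=Q(x^t,a,\theta^*)+\varepsilon^t,$$
where the shocks are i.i.d. with a positive density $f=e^{\phi}$. Payoffs are $u_j(x_j,y)$, and we write $U_j(x,A,\theta)=E[u_j(x_j,Q(x,A,\theta)+\varepsilon)]$.

Player $i$'s *view* consists of a parameter $A_i$ and a prior $\mu_i$. She thinks it is common knowledge that both players hold this view. For a belief $\mu$, let $\sigma_i(\mu)\in X$ be a pure Nash equilibrium of the one-shot game with payoffs $\int U_j(x,A_i,\theta)\mu(d\theta)$. We take a Borel selection $\sigma_i$ as given, with $\sigma_1=\sigma_2=\sigma$ when $A_1=A_2$.

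Players are myopic. Player $i$ conjectures the profile $z_i^t=\sigma_i(\mu_i^t)$ and plays its $i$th coordinate, so $x^t=(z^t_{11},z^t_{22})$. For $z=(z_1,z_2)$, put
$$e_i(z,\theta)=Q((z_{11},z_{22}),a,\theta^*)-Q(z_i,A_i,\theta).$$
Starting from $\mu_i^1=\mu_i$, Bayes' rule reads
$$\mu_i^{t+1}(\theta)\propto\mu_i^t(\theta)\,f\big(\varepsilon^t+e_i(z^t,\theta)\big).\tag{1}$$
We identify beliefs with their densities, use the weak topology, and write $m_i^t$ for the mean of $\mu_i^t$. *Correct learning* is the event that both beliefs converge to the point mass $1_{\theta^*}$.

The first assumption is maintained throughout.

**Assumption 1.**

(i) $Q$ and $U_j$ are $C^3$ in $(x,\theta)$, and $|Q_\theta(\sigma_i(\mu),A_i,\theta)|$ is bounded away from zero.

(ii) $\phi$ is $C^3$, and $\phi''$ and $\phi'''$ are bounded.

(iii) The priors have positive continuous densities.

The second is used only when the priors are the sole source of disagreement.

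**Assumption 2.**

(i) $Q(\cdot,a,\cdot)$ is real analytic on a neighborhood of $X\times\Theta$.

(ii) $\phi''$ extends to a bounded holomorphic function on a strip around the real line.

(iii) The prior densities are Lipschitz, and $\log(\mu_2/\mu_1)$ is real analytic on a neighborhood of $\Theta$.

Normal, logistic and Student noise satisfy both assumptions. So do uniform, truncated normal and positive polynomial priors.

### 2.2 Steady States

Let $p=(p_1,p_2)$ be interior to $\Theta^2$, and put $z_i^*=\sigma_i(1_{p_i})$ and $x^*=(z^*_{11},z^*_{22})$. We call $p$ a *regular steady state* if, for each $i$:

- $e_i(z^*,p_i)=0$;
- $z_i^*$ is the only pure equilibrium given $(A_i,1_{p_i})$, it is interior, and the Jacobian of its first-order conditions is nonsingular.

Let $\zeta_i\in\mathbb R^2$ be the derivative of $\theta\mapsto\sigma_i(1_\theta)$ at $p_i$, and let $R_i=Q_\theta(z_i^*,A_i,p_i)$. Define
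$$\gamma_i=-\frac{Q_x(z_i^*,A_i,p_i)\cdot\zeta_i}{R_i},\qquad c_i=-\frac{Q_{x_i}(x^*,a,\theta^*)\,\zeta_{ii}}{R_i},\qquad M=\begin{pmatrix}\gamma_1-c_1&-c_2\\-c_1&\gamma_2-c_2\end{pmatrix}.$$
After rescaling coordinate $i$ by $R_i$, MY's Jacobian $J'$ becomes $M-\mathrm{Id}$, and their noise direction becomes $\mathbf 1=(1,1)$. Accordingly, $p$ is *linearly unstable* if $M$ has an eigenvalue with real part above one.

If $A_1=A_2=a$ and $p=(\theta^*,\theta^*)$, we drop the index $i$. Then
$$\gamma=-\frac{Q_x\cdot\zeta}{Q_\theta}=c_1+c_2.$$
The eigenvalues of $M$ are $\gamma$ and $0$, and $M\mathbf 1=0$. The inequality $\gamma>1$ says that the equilibrium response to the state more than offsets the direct effect of the state on the signal.

## 3 Fragility of Learning

### 3.1 Environmental Problem

In MY's example, $X_i=[0,1]$, $\Theta=[0.7,0.9]$, $\theta^*=0.8$, and
$$Q(x,a,\theta)=a-\theta(x_1+x_2),\qquad u_i=y+x_i-x_i^2/2.$$
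Hence $z_i^t=(1-m_i^t,1-m_i^t)$.

**Proposition 1.** *Consider the environmental problem with log-concave noise, $A_1=a$, and $-0.06<A_2-a<0.02$. If $A_2=a$, impose Assumption 2.*

*(i) If $(A_2,\mu_2)=(a,\mu_1)$, correct learning has probability one.*

*(ii) In every other case,*
$$\Pr\Big(\lim_{t\to\infty}(\mu_1^t,\mu_2^t)\in\{(1_{\underline\theta},1_{\overline\theta}),(1_{\overline\theta},1_{\underline\theta})\}\Big)=1.$$

MY's Proposition 2 is the case of standard normal noise, a common uniform prior, and sufficiently small $A_2-a\ge0$. For an example of what is new, let $A_2=a$, let $\mu_1$ be uniform, and let $\mu_2(\theta)\propto e^{\delta\theta}$. Polarization is almost sure for every $\delta\neq0$.

### 3.2 Proof Sketch of Proposition 1

We informally describe the case $A_2=a$. All proofs are in the appendices. Let $g^t=\log(\mu_2^t/\mu_1^t)$, and let $v^t$ be its slope at $\theta^*$.

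**Step 1: Amplification.** Near the truth, the two conjectures differ by a multiple of $v^t/t$. The players therefore use different likelihoods, and on average $v^{t+1}\approx(1+\gamma/t)v^t$. Here $\gamma=4$. Disagreement of order $t^4$ overwhelms evidence, which accumulates at rate $t$.

**Step 2: A residue of disagreement.** Correct learning thus requires $v^t$ to be negligible relative to the whole function $(g^t)'$. But then $g^t$ barely moves, and it converges to a nonconstant analytic function.

**Step 3: Learning would require foresight.** Sampling error keeps moving the posteriors to points where this limit has a nonzero slope, and each such move feeds into $v^t$. To avoid amplification, today's $v^t$ must cancel the discounted sum of all future contributions. That sum depends on future shocks, and $v^t$ does not.

**Step 4: Polarization.** A potential function shows that beliefs converge to some steady state. Once the truth is excluded, only the two polarized corners remain.

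### 3.3 Non-Convergence in a General Setup

We begin with permanent biases. Let $\Pi$ be the spectral projection of $M$ associated with the eigenvalues whose real part exceeds one.

**Proposition 2.** *Let $p$ be a regular steady state with $\Pi\mathbf 1\ne0$. Then $(1_{p_1},1_{p_2})$ has a neighborhood such that, almost surely, the beliefs lie outside it infinitely often. The condition $\Pi\mathbf 1\neq0$ holds whenever $p$ is linearly unstable and $\gamma_1\ne\gamma_2$.*

At a hyperbolic steady state, $\Pi\mathbf 1\ne0$ is condition (vii) of MY's Proposition 3. We dispense with their normality, linearity and approximation-rate conditions (ii), (iii) and (vi). In place of their Lipschitz condition (v), we use smoothness and regularity.

Now let $A_1=A_2=a$. At the truth $\Pi\mathbf 1=0$, so neither Proposition 2 nor MY's theorem applies. Let $\mathcal C$ be the event that $\mu_1^t=\mu_2^t$ for some finite $t$.

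**Proposition 3.** *Let $A_1=A_2=a$ and impose Assumption 2. Suppose that $(\theta^*,\theta^*)$ is regular and $\gamma>0$.*

*(i) Almost surely on $\mathcal C$, learning is correct.*

*(ii) If $\gamma>1$, then $(1_{\theta^*},1_{\theta^*})$ has a neighborhood such that, almost surely off $\mathcal C$, the beliefs lie outside it infinitely often.*

*(iii) If $\gamma\le1$, then almost surely on the event that learning is correct and $\mathcal C$ fails,*
$$|m_2^t-m_1^t|=t^{\gamma-1+o(1)}.$$

*(iv) If $Q=a+S(x)\theta$, where $S\circ\sigma$ has constant sign, and if $\mu_1\ne\mu_2$, then $\Pr(\mathcal C)=0$.*

For $\gamma>1$, parts (i) and (ii) say that correct learning and $\mathcal C$ are the same event up to a null set. Part (iii) identifies a milder failure when $1/2<\gamma<1$. On the paths it describes, the gap between the posterior means dwarfs the posterior standard deviations, which are of order $t^{-1/2}$.

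### 3.4 A Sufficient Condition for Convergence

For a $C^2$ function $h$ on $\Theta$, let $\|h\|=\sup|h'|+\sup|h''|$.

**Proposition 4.** *Let $A_1=A_2=a$. Suppose that $(\theta^*,\theta^*)$ is regular, $\sigma$ is continuous, and $\gamma<1$. Fix $\mu_1$. The probability of correct learning tends to one as $\|\log(\mu_2/\mu_1)\|\to0$.*

In the environmental problem with an arbitrary $\Theta\subset(0,1)$, we have $\gamma=\theta^*/(1-\theta^*)$. A small analytic difference in priors therefore leaves correct learning likely if $\theta^*<1/2$, and gives it probability zero if $\theta^*>1/2$.

## 4 Related Literature and Concluding Remarks

The model, the example, the linear instability criterion and the amplification mechanism are due to MY. Their later paper (Murooka and Yamamoto, 2025, revised 2026) also concerns players who are biased about the data-generating process. We rely on its abstract for this description, and our detailed comparisons refer to the 2023 text.

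Heidhues, Kőszegi and Strack (2021) apply stochastic approximation to misspecified learning with normal posteriors. Esponda, Pouzo and Yamamoto (2021) treat general likelihoods through action frequencies, and our Lemma 2 is a smooth variant of their law of large numbers. Frick, Iijima and Ishii (2020) obtain fragility in social learning from a permanent misperception of others' types. Kaji, Kandori and Yamamoto (2026) show that a correctly specified agent can fail to learn because her actions vary too little to identify the parameters. Here, by contrast, every equilibrium profile identifies the state.

The non-convergence theorems of Pemantle (1990), Brandière and Duflo (1996), and Raimond and Tarrès (2023) require noise in an unstable direction. Our proofs adapt several known ideas. Solving an unstable recursion from the future is central to Brandière and Duflo's approach. Comparing a process with a perturbed copy appears in Tarrès (2004). The invariant cone in Lemma 4 is a standard device of hyperbolic dynamics, and Appendix C.1 follows the usual Lyapunov argument (Benaïm, 1999).

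We leave open whether learning can be correct at $\gamma=1$ with distinct priors, and whether analyticity can be dropped from Proposition 3. We also do not treat unstable steady states with $\Pi\mathbf 1=0$ when some $A_i\ne a$, a case that does not arise in Proposition 1.

# Appendices

The letters $c,C$ denote positive constants that may change from line to line.

## A Asymptotic Behavior of Beliefs and Actions

### A.1 Likelihoods

Let $D(u)=E[\phi(\varepsilon)-\phi(\varepsilon+u)]$.

**Lemma 1.** *The variable $\phi'(\varepsilon)$ has all exponential moments and mean zero, and $\mathcal I:=E\phi'(\varepsilon)^2=-E\phi''(\varepsilon)>0$. Moreover $D(u)>0$ for $u\ne0$, $D'(0)=0$, and $D''(0)=\mathcal I$.*

*Proof.* Since $\phi''$ is bounded, $f(y+u)\ge f(y)\exp(u\phi'(y)-Cu^2)$. Integrating over $y$ gives $Ee^{u\phi'(\varepsilon)}\le e^{Cu^2}$. We may therefore differentiate $Ee^{\phi(\varepsilon+u)-\phi(\varepsilon)}=1$ twice at $u=0$, which gives the identities. Since $f$ is integrable, $\phi'$ is not constant, so $\mathcal I>0$. Finally, $D(u)$ is the Kullback–Leibler divergence between $f$ and a translate of $f$. *Q.E.D.*

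Set $G(\varepsilon)=C_G(1+|\phi'(\varepsilon)|)$, where $C_G$ is a sufficiently large constant depending only on the primitives and the steady state considered. Let $G^t=G(\varepsilon^t)$. Almost surely $G^t=O(\log t)$, and the averages of $G^t$ converge to $\bar G=EG(\varepsilon)$. The derivatives of $\phi(\varepsilon+e_i(z,\theta))$ in $(z,\theta)$ of orders one to three are $O(1+|\phi'(\varepsilon)|)$.

Define
$$L_i^t(\theta)=\sum_{s<t}\big[\phi(\varepsilon^s+e_i(z^s,\theta))-\phi(\varepsilon^s)\big],\qquad K_i^t(\theta)=\frac1t\sum_{s<t}D(e_i(z^s,\theta)).$$
Then $\mu_i^t\propto e^{L_i^t}\mu_i$.

**Lemma 2.** *(i) Almost surely, $\|L_i^t/t+K_i^t\|\to0$. (ii) If $A_1=A_2=a$, learning is correct almost surely on $\{z_2^t-z_1^t\to0\}$.*

*Proof.* At each rational $\theta$, the first two derivatives of $L_i^t/t+K_i^t$ are averages of martingale differences with bounded variances, so they tend to zero almost surely. Their Lipschitz constants are $O(t^{-1}\sum_{s<t}G^s)=O(1)$. The convergence is therefore uniform, which proves (i).

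In (ii), $e_i(z^t,\theta^*)\to0$, while $|e_i(z^t,\theta)-e_i(z^t,\theta^*)|\ge c|\theta-\theta^*|$. Hence $K_i^t(\theta^*)\to0$, and outside any neighborhood of $\theta^*$ the functions $K_i^t$ are eventually bounded away from zero. They are also equi-Lipschitz. By (i), the posterior mass outside that neighborhood vanishes exponentially. *Q.E.D.*

### A.2 The Response of Actions to Beliefs

Fix a regular steady state $p$. The function $K_i(\theta)=D(e_i(z^*,\theta))$ has the unique minimizer $p_i$, with
$$K_i''(p_i)=I_i:=\mathcal IR_i^2.$$
Call period $t$ *$\eta'$-close* if $\|L_i^t/t+K_i\|\le\eta'$ for both $i$.

The equilibrium correspondence has a closed graph and is single-valued at $1_{p_i}$, so $\sigma_i$ is continuous there. With Lemma 2(i), this gives the following fact.

> (★) For each $\eta'>0$, there is a neighborhood of $(1_{p_1},1_{p_2})$ such that, almost surely, if the beliefs eventually stay in it, then all late periods are $\eta'$-close.

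Drop the index $i$ for the rest of this subsection. Let $V(x,\theta)=(\partial U_1/\partial x_1,\partial U_2/\partial x_2)$, so that $\zeta=-V_x^{-1}V_\theta$ at $(z^*,p)$. For beliefs $\nu,\tilde\nu$ near $1_p$, the equilibria $x=\sigma(\nu)$ and $\tilde x=\sigma(\tilde\nu)$ are interior. Subtracting their first-order conditions yields
$$\sigma(\tilde\nu)-\sigma(\nu)=\int\psi\,d(\tilde\nu-\nu),\tag{2}$$
where
$$\psi=-H^{-1}V(x,\cdot),\qquad H=\int_\Theta\int_0^1V_x(x+r(\tilde x-x),\theta)\,dr\,\tilde\nu(d\theta).$$
As both beliefs approach $1_p$, $\|\psi\|$ stays bounded and $\psi'(p)\to\zeta$. If $\tilde\nu\propto e^h\nu$, let $\nu_r\propto e^{rh}\nu$. Differentiating $\int\psi\,d\nu_r$ in $r$ turns (2) into
$$\sigma(\tilde\nu)-\sigma(\nu)=\int_0^1\operatorname{Cov}_{\nu_r}(\psi,h)\,dr.\tag{3}$$

**Lemma 3.** *(i) Suppose that $\|\ell^t/t+K\|\to0$ along a sequence $t\to\infty$. Let $\nu^t\propto e^{\ell^t}\mu$, and let $\hat\theta^t$ maximize $\ell^t$. Then $\hat\theta^t\to p$. The density of $u=\sqrt t(\theta-\hat\theta^t)$ under $\nu^t$ is eventually at most $Ce^{-cu^2}$, and converges pointwise to that of $N(0,1/I)$.*

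*(ii) For each $\eta>0$ there are $\eta'>0$ and $T$ with the following property. If $t\ge T$, $\|\ell/t+K\|\le\eta'$, $\|h\|\le3\eta't$, $\nu\propto e^\ell\mu$ and $\tilde\nu\propto e^h\nu$, then*
$$\Big|\sigma(\tilde\nu)-\sigma(\nu)-\frac{\zeta h'(p)}{It}\Big|\le\frac{\eta\|h\|}{t}.$$
*The same bound holds for the difference of the means, with $1$ in place of $\zeta$.*

*Proof.* (i) Up to additive constants, $\ell^t/t\to-K$ uniformly, so $\hat\theta^t\to p$. For large $t$, we have $(\ell^t)''\le-It/4$ on a fixed neighborhood of $p$, and $\ell^t\le\ell^t(\hat\theta^t)-ct$ outside it. Thus $\ell^t(\hat\theta^t+u/\sqrt t)-\ell^t(\hat\theta^t)$ is at most $-cu^2$. By Taylor's theorem it converges to $-Iu^2/2$. Since $\mu$ is positive and continuous, dominated convergence gives the claim.

(ii) It suffices to consider a sequence of instances with $t\to\infty$ and $\eta'\to0$. Part (i) applies to $\nu_r$ for any choice of $r$ along the sequence, and hence uniformly in $r$. Write
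$$\operatorname{Cov}_{\nu_r}(\psi,h)=\tfrac12\iint(\psi(\theta)-\psi(\theta'))(h(\theta)-h(\theta'))\,d\nu_r\,d\nu_r.$$
This differs from $\psi'(p)h'(p)\operatorname{Var}_{\nu_r}(\theta)$ by at most
$$C\|h\|\iint(\theta-\theta')^2(|\theta-p|+|\theta'-p|)\,d\nu_r\,d\nu_r=o(\|h\|/t).$$
Now use $t\operatorname{Var}_{\nu_r}(\theta)\to1/I$ and (3). For the means, take $\psi(\theta)=\theta$. *Q.E.D.*

## B Growth of Perturbations

### B.1 A Deterministic Lemma

In this subsection, $B^t$ are square matrices and $G^t\ge|B^t|$ are numbers, and their running averages converge to a matrix $M$ and a number $\bar G$. For $\eta\in(0,1]$, an *$\eta$-chain from $n$* is a finite or infinite sequence $(v^t,N^t)_{t\ge n}$ with $|v^t|\le N^t$ and
$$\Big|v^{t+1}-v^t-\frac{B^tv^t}{t}\Big|\le\frac{\eta G^tN^t}{t},\qquad|N^{t+1}-N^t|\le\frac{G^t(|v^t|+\eta N^t)}{t}.\tag{4}$$

**Lemma 4.** *Let $\beta>0$ differ from the real part of every eigenvalue of $M$. Let $\Pi_\beta$ be the spectral projection for the eigenvalues with real part above $\beta$.*

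*(i) If $\Pi_\beta=0$, there are $\eta,C,n_0$ such that every $\eta$-chain from $n\ge n_0$ satisfies $N^t\le C(t/n)^\beta N^n$.*

*(ii) For each $\kappa>0$, there are $\eta$, depending only on $(M,\bar G,\beta,\kappa)$, and $n_0$ such that every infinite $\eta$-chain from $n\ge n_0$ with $|\Pi_\beta v^n|\ge\kappa N^n>0$ satisfies*
$$\inf_{t\ge n}|\Pi_\beta v^t|/t^\beta>0,\qquad\inf_{t\ge n}|\Pi_\beta v^t|/N^t>0.$$

*Proof.* A finite chain can be continued by $v^{t+1}=v^t+B^tv^t/t$ and $N^{t+1}=N^t+G^t|v^t|/t$, so we consider infinite chains.

*A block estimate.* Fix an integer $\Lambda\ge2$ and $\delta\in(0,1]$. We claim that there are $\eta=\eta(M,\bar G,\Lambda,\delta)$ and $n_0$ such that, for $n_0\le t\le s\le\Lambda t$ and $r=s/t$,
$$|v^s-r^Mv^t|\le\delta N^t,\qquad N^s\le(1+\delta)N^t+\bar G\int_1^r|q^Mv^t|\frac{dq}q.\tag{5}$$
If $N^t=0$, the chain stays at zero. Otherwise normalize $N^t=1$. Summation by parts gives, uniformly in $r\in[1,\Lambda]$,
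$$\sum_{t\le s<rt}B^s/s\to M\log r,\qquad\sum_{t\le s<rt}G^s/s\to\bar G\log r.$$
Since $N^{s+1}\le(1+2G^s/s)N^s$, we have $N^s\le\Lambda^{2\bar G}+o(1)$ on the block.

Along any sequence of such chains with $t\to\infty$, the functions $r\mapsto v^{\lfloor rt\rfloor}$ are therefore bounded and asymptotically equicontinuous. By (4), each subsequential uniform limit $v$ satisfies
$$\Big|v(r)-v(1)-\int_1^rMv(q)\frac{dq}q\Big|\le\eta\bar G\Lambda^{2\bar G}\log\Lambda.$$
Gronwall's inequality gives $|v(r)-r^Mv(1)|\le C_\Lambda\eta$, where $C_\Lambda$ depends only on $(M,\bar G,\Lambda)$. Now sum the second inequality in (4). After enlarging $C_\Lambda$, both bounds in (5) hold with $C_\Lambda\eta+o(1)$ in place of $\delta$. The claim follows.

*Part (i).* Choose $\beta'\in(0,\beta)$ above the real parts of all eigenvalues, and take $\delta=1$. By (5), $N^s\le C_1r^{\beta'}N^t$, with $C_1$ independent of $\Lambda$. Choose $\Lambda$ with $C_1\Lambda^{\beta'}\le\Lambda^\beta$ and iterate over blocks.

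*Part (ii).* Write $\Pi=\Pi_\beta$. There are $0<\beta_-<\beta<\beta_+$ and $C_0\ge1$ such that, for $r\ge1$,
$$|r^M(\mathrm{Id}-\Pi)|\le C_0r^{\beta_-},\qquad|r^{-M}\Pi|\le C_0r^{-\beta_+}.$$
Let $w=|\Lambda^M\Pi v^t|$. Then $|q^M\Pi v^t|\le C_0(q/\Lambda)^{\beta_+}w$ for $1\le q\le\Lambda$. So (5) gives
$$N^s\le C_1(\Lambda^{\beta_-}N^t+w)$$
on the block, with $C_1\ge1$ independent of $\Lambda$ and $\delta$.

We may assume $\kappa\le1/(4C_1)$. Take $\delta=\kappa/(2C_0^2)$, and take $\Lambda$ so large that
$$\kappa\Lambda^{\beta_+}\ge C_0\Lambda^{\beta_-},\qquad\Lambda^{\beta_+}\ge2C_0\Lambda^\beta.$$
Suppose that $|\Pi v^t|\ge\kappa N^t$. Then $w\ge\Lambda^{\beta_+}|\Pi v^t|/C_0\ge\Lambda^{\beta_-}N^t$, so $N^s\le2C_1w$. Also,
$$|\Pi v^s-r^M\Pi v^t|\le C_0\delta N^t\le\frac{|\Pi v^t|}{2C_0}\le\frac{|r^M\Pi v^t|}2.$$
At the end of the block, therefore,
$$|\Pi v^{\Lambda t}|\ge w/2\ge\max\{\kappa N^{\Lambda t},\ \Lambda^\beta|\Pi v^t|\}.$$
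Induction proves both conclusions along $t=n\Lambda^j$. Within a block, $|\Pi v^s|\ge|\Pi v^t|/(2C_0)$ and $N^s\le2C_1|\Lambda^M||\Pi v^t|$, so they hold in all periods. *Q.E.D.*

### B.2 Comparing Two Histories

Fix a regular steady state. Let $(\tilde\mu_i^t)_{t\ge n}$ be a second solution of (1), with conjectures $\tilde z_i^t=\sigma_i(\tilde\mu_i^t)$, driven by the same shocks from period $n$ on. Suppose that $h_i^t=\log(\tilde\mu_i^t/\mu_i^t)$ is $C^2$, and put
$$v_i^t=(h_i^t)'(p_i)/R_i,\qquad N^t=\sum_i\|h_i^t\|/|R_i|.$$

**Lemma 5.** *There are matrices $B^t=B(\varepsilon^t)$, with mean $M$ and $|B^t|\le G^t$, such that the following holds. For each $\eta>0$ there are deterministic $\eta',T$ such that (4) holds in every $\eta'$-close period $t\ge T$ with $\max_i\|h_i^t\|\le3\eta't$.*

*Proof.* Let $F_i(z,\theta)=\phi(\varepsilon^t+e_i(z,\theta))$. Up to a constant,
$$h_i^{t+1}-h_i^t=F_i(\tilde z^t,\cdot)-F_i(z^t,\cdot).$$
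As $\eta'\to0$ and $T\to\infty$, Lemma 3 shows that $z^t,\tilde z^t\to z^*$ and
$$\tilde z_j^t-z_j^t=\frac{\zeta_jv_j^t}{\mathcal IR_jt}+o(N^t/t).$$
The derivative bounds on $F_i$ give $\|h_i^{t+1}-h_i^t\|\le C(1+|\phi'(\varepsilon^t)|)|\tilde z^t-z^t|$, and hence the second inequality in (4). Expanding $\partial_\theta F_i(\cdot,p_i)$ gives the first, with
$$B_{ij}^t=\frac{\partial_{z_j}\partial_\theta F_i(z^*,p_i)\cdot\zeta_j}{\mathcal IR_iR_j}.$$
At $(z^*,p_i)$ we have $e_i=0$ and $\partial_\theta e_i=-R_i$. By Lemma 1, $E[\partial_{z_j}\partial_\theta F_i]=\mathcal IR_i\,\partial_{z_j}e_i$. Thus
$$EB^t_{ij}=\partial_{z_j}e_i\cdot\zeta_j/R_j=\gamma_i1_{\{i=j\}}-c_j=M_{ij}.\qquad\textit{Q.E.D.}$$

**Lemma 6.** *Let $\mathcal E$ be an event determined by the shocks. Let $\mathcal E^{(n)}$ be the same event for a sequence of shocks that has the same law and agrees with the original before period $n$. Then $\Pr(\mathcal E\triangle\mathcal E^{(n)})\to0$. If the events $\Gamma_n$ have probability $q$ and are independent of the first $n-1$ shocks, then $\Pr(\mathcal E\cap\Gamma_n)\to q\Pr(\mathcal E)$.*

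*Proof.* If $\mathcal E$ depends on finitely many shocks, both statements hold exactly for large $n$. Every event can be approximated in probability by such events, and the approximation error is the same for the two sequences. *Q.E.D.*

## C Proofs

### C.1 Proof of Proposition 1

Part (i) follows from Lemma 2(ii). For part (ii) we use Propositions 2 and 3, whose proofs do not depend on this one.

**Step 1: Candidate limits.** Write $e_i(m,\theta)$ for $e_i(z,\theta)$ when the posterior means are $m$. It is affine in $\theta$, with slope $2(1-m_i)\in[0.2,0.6]$. For $j\neq i$, let
$$\rho_i(m)=-e_i(m,m_i)=A_i-a+0.06+2(m_i-0.7)^2-0.8(m_j-0.7).$$
The cross derivatives agree, so $\rho=\nabla\Phi$ for a polynomial $\Phi$.

By log-concavity, $D''(u)=-E\phi''(\varepsilon+u)>0$. Let $\mathcal S$ be the set of $m\in\Theta^2$ such that $m_i$ minimizes $D(e_i(m,\cdot))$ on $\Theta$ for both $i$. For $m\in\mathcal S$, $\rho_i>0$ forces $m_i=0.9$, and $\rho_i<0$ forces $m_i=0.7$.

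The bounds on $A_i-a$ give $\rho_i>0$ when $m_j=0.7$, and $\rho_i<0$ when $m_j=0.9$. So $\mathcal S$ consists of the two polarized corners and the interior zeros of $\rho$. Eliminating $m_2$ from $\rho=0$ leaves a quartic, so $\mathcal S$ is finite.

**Step 2: Convergence.** For $t\ge2$, $(K_i^t)''$ lies between two positive constants. Let $\theta_i^t$ minimize $K_i^t$ on $\Theta$. By Lemma 2(i), $\int|\theta-\theta_i^t|\,d\mu_i^t\to0$ almost surely. Fix such a path.

Put $\Delta_i=\theta_i^{t+1}-\theta_i^t$. Optimality gives $(K_i^t)'(\theta_i^t)\Delta_i\ge0$ and $(K_i^{t+1})'(\theta_i^{t+1})\Delta_i\le0$. Since $(t+1)K_i^{t+1}=tK_i^t+D(e_i(m^t,\cdot))$, strong convexity yields
$$ct\Delta_i^2\le-2(1-m_i^t)D'(e_i(m^t,\theta_i^t))\Delta_i=w_i^t\big(\rho_i(\theta^t)+o(1)\big)\Delta_i.$$
Here $w_i^t$ lies between two positive constants, because $D'(u)/u$ does so on bounded sets. Hence $\Delta_i=O(1/t)$, and
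$$\Phi(\theta^{t+1})-\Phi(\theta^t)\ge ct|\theta^{t+1}-\theta^t|^2-o(1/t).\tag{6}$$

Any sequence $t_n\to\infty$ has a subsequence along which $r\mapsto\theta^{\lfloor t_ne^r\rfloor}$ converges locally uniformly on $[0,\infty)$ to a path $\vartheta$. By (6) and the Cauchy–Schwarz inequality,
$$c|\vartheta(r)-\vartheta(0)|^2\le r\big[\Phi(\vartheta(r))-\Phi(\vartheta(0))\big].$$
Suppose that $\Phi(\vartheta(r))\le\Phi(\vartheta(0))$ for all $r$. Then $\vartheta$ is a constant $m$. At $t=\lfloor t_ne^r\rfloor$ we have, uniformly on $\Theta$,
$$K_i^t=D(e_i(m,\cdot))+O(e^{-r})+o(1).$$
Letting $n\to\infty$ and then $r\to\infty$ shows that $m\in\mathcal S$.

If $\Phi(\theta^t)$ does not converge, choose $\lambda<\lambda'$ strictly between its lower and upper limits, with $\lambda'\notin\Phi(\mathcal S)$. There are $t_n<t_n'$, with $t_n\to\infty$, such that $\Phi(\theta^t)$ is at least $\lambda'$ at $t_n$, below $\lambda'$ on $(t_n,t_n']$, and at most $\lambda$ at $t_n'$. By (6), $t_n'/t_n\to\infty$. A limit path then satisfies $\Phi(\vartheta(r))\le\lambda'=\Phi(\vartheta(0))$. This puts $\lambda'$ in $\Phi(\mathcal S)$, a contradiction.

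So $\Phi(\theta^t)$ converges, and every limit point of $\theta^t$ belongs to $\mathcal S$. Since $\mathcal S$ is finite and the steps vanish, the beliefs converge to the point masses at an element of $\mathcal S$.

**Step 3: Excluding interior limits.** Every interior $p\in\mathcal S$ is regular, with $\zeta_i=(-1,-1)$ and
$$\gamma_i=\frac{p_i}{1-p_i},\qquad M_{ii}=\frac{p_i-0.4}{1-p_i}>1.$$
The trace of $M$ exceeds two, so $p$ is linearly unstable.

If $A_2\ne a$, then $\rho_1(p)=\rho_2(p)$ forces $p_1\ne p_2$. Thus $\gamma_1\ne\gamma_2$, and Proposition 2 excludes $p$.

If $A_2=a$, then $\rho_1-\rho_2=2(m_1-m_2)(m_1+m_2-1)$, so $p_1=p_2$. On the diagonal, the zeros of $\rho_i$ are $0.8$ and $1$. Hence $p=(\theta^*,\theta^*)$ and $\gamma=4$. Since $\mu_1\ne\mu_2$, parts (ii) and (iv) of Proposition 3 exclude $p$. *Q.E.D.*

### C.2 Proof of Proposition 2

Choose $\beta>1$ as in Lemma 4 with $\Pi_\beta=\Pi$. Let $\tilde\varepsilon$ be an independent shock. For each $n$, construct a second history by replacing $\varepsilon^n$ with $\tilde\varepsilon$ and keeping all other shocks. In the notation of Lemma 5, up to a constant,
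$$h_i^{n+1}=\phi(\tilde\varepsilon+e_i(z^n,\cdot))-\phi(\varepsilon^n+e_i(z^n,\cdot)).$$
With $\hat G=G(\tilde\varepsilon)+G(\varepsilon^n)$, it follows that
$$N^{n+1}\le C\hat G,\qquad v^{n+1}=\big(\phi'(\varepsilon^n)-\phi'(\tilde\varepsilon)\big)\mathbf 1+O(\hat G|z^n-z^*|).$$

Since $\phi'$ is not constant, there is $\kappa_0>0$ for which
$$\Gamma_n=\{|\phi'(\varepsilon^n)-\phi'(\tilde\varepsilon)|\ge\kappa_0\hat G\}$$
has a probability $q>0$ that does not depend on $n$. As $\Pi\mathbf 1\ne0$, there are constants $\kappa,\delta_0>0$ such that
$$|\Pi v^{n+1}|\ge\kappa N^{n+1}>0\quad\text{on }\Gamma_n\cap\{|z^n-z^*|\le\delta_0\}.\tag{7}$$

Take $\eta$ from Lemma 4(ii), and then $\eta',T$ from Lemma 5. By Lemma 3(i), we may also arrange that $|z^t-z^*|\le\delta_0$ in every $\eta'$-close period $t\ge T$. All these constants are deterministic.

Fix $T'\ge T$, and let $\mathcal E$ be the event that every period $t\ge T'$ is $\eta'$-close. Let $\mathcal E^{(n)}$ be the same event for the second history. On $\mathcal E\cap\mathcal E^{(n)}\cap\Gamma_n$ with $n\ge T'$, we have $\|h_i^t\|\le2\eta't$ for all $t>n$. So $(v^t,N^t)$ is an $\eta$-chain from $n+1$ that satisfies (7) and $N^t=O(t)$.

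Because $\beta>1$, Lemma 4(ii) makes this impossible once $n\ge n_0$. Here $n_0$ depends only on the original shocks and is almost surely finite. Lemma 6 now gives
$$q\Pr(\mathcal E)=\lim_n\Pr(\mathcal E\cap\mathcal E^{(n)}\cap\Gamma_n)=0.$$
Taking the union over $T'$ and using (★) proves the first assertion.

For the second, suppose that $\Pi\ne0$ and $\Pi\mathbf 1=0$. Then $\mathbf 1$ spans the invariant line $\ker\Pi$, so it is an eigenvector of $M$. Since $(M\mathbf 1)_i=\gamma_i-c_1-c_2$, this forces $\gamma_1=\gamma_2$. *Q.E.D.*

### C.3 Proof of Proposition 3

Equal beliefs remain equal, so part (i) follows from Lemma 2(ii). For the other parts, suppress $a$ and put
$$g^t=\log(\mu_2^t/\mu_1^t),\qquad v^t=(g^t)'(\theta^*),\qquad d^t=z_2^t-z_1^t.$$
Up to a constant,
$$g^{t+1}-g^t=\phi(y^t-Q(z_2^t,\cdot))-\phi(y^t-Q(z_1^t,\cdot)).\tag{8}$$

By Assumption 2 and compactness, $\Theta$ has a convex complex neighborhood $\Omega$ with the following properties. The functions $g^1$ and $Q(x,\cdot)$ extend holomorphically to it, with bounded derivatives, uniformly in $x\in X$. Moreover, $y-Q(x,\theta)$ stays in the strip of Assumption 2(ii) for real $y$. Thus every $g^t$ is holomorphic on $\Omega$.

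Let $N(h)=\sup_\Omega|h'|$ and $N^t=N(g^t)$. Cauchy's estimate gives $\|h\|\le CN(h)$. Off $\mathcal C$, $N^t>0$ for every $t$.

**Step 1: Reduction to one event.** Applying the mean value theorem in $x$ to (8) gives
$$\begin{aligned}N(g^{t+1}-g^t)&\le C(1+|\phi'(\varepsilon^t)|)\,|d^t|,\\ v^{t+1}-v^t&=b(\varepsilon^t)\cdot d^t+O(G^t|d^t||z^t-z^*|),\end{aligned}\tag{9}$$
where $b(\varepsilon)=\phi''(\varepsilon)RQ_x-\phi'(\varepsilon)Q_{x\theta}$, with derivatives taken at $(x^*,\theta^*)$. The scalars $B^t=b(\varepsilon^t)\cdot\zeta/I$ are i.i.d. By Lemma 1, their mean is $\gamma$.

In late $\eta'$-close periods, $\|g^t\|\le\|g^1\|+\|L_2^t-L_1^t\|\le3\eta't$. So (★), Lemma 3(ii) and (9) provide, for each $\eta$, a neighborhood $\mathcal U_\eta$ of the correct beliefs with the following property. If the beliefs eventually stay in $\mathcal U_\eta$, then almost surely $(v^t,N^t)$ is eventually an $\eta$-chain with $M=\gamma$, and
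$$|d^t|=O(N^t/t),\qquad|v^t|=O(t).\tag{10}$$

Let $\mathcal E_0$ be the event that learning is correct, $\mathcal C$ fails, and $v^t/N^t\to0$. Steps 2–5 show that $\Pr(\mathcal E_0)=0$. We first deduce parts (ii) and (iii) from this.

Suppose that learning is correct and both $\mathcal C$ and $\mathcal E_0$ fail. Then $\limsup|v^t|/N^t>0$, and the sequence is eventually an $\eta$-chain for every $\eta$. Lemma 4, with $\beta$ arbitrarily close to $\gamma$ on either side, gives
$$|v^t|=t^{\gamma+o(1)},\qquad\liminf|v^t|/N^t>0.\tag{11}$$
By Lemma 3(ii), $m_2^t-m_1^t=(v^t+o(N^t))/(It)$. This proves (iii).

Now let $\gamma>1$. Choose $\beta\in(1,\gamma)$, $\kappa=1/(4\bar G)$, and $\eta\le\kappa$ as in Lemma 4(ii). Suppose that $\mathcal C$ fails and the beliefs eventually stay in $\mathcal U_\eta$. Since $v^t=O(t)$, that lemma forces $|v^t|<\kappa N^t$ for all large $t$. Then (4) gives $N^{t+1}\le(1+2\kappa G^t/t)N^t$, so $N^t\le t^{1/2+o(1)}$ and $d^t\to0$. By Lemma 2(ii), learning is correct. Outside $\mathcal E_0$, (11) now contradicts (10). This proves (ii).

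**Step 2: Expansion of the posteriors.** In Steps 2–4 we work on $\mathcal E_0$, outside a null set. Write $\tilde O(t^\lambda)$ for a quantity that is $O(t^{\lambda+\delta})$ for every $\delta>0$, with constants that may depend on the path.

By (4), $|N^{t+1}/N^t-1|\le o(1)G^t/t$. Therefore
$$\log N^t=o(\log t),\qquad d^t=\tilde O(t^{-1}).\tag{12}$$

We use the martingale strong law in the following form. If $w^s$ is bounded and determined by the shocks before $s$, and $\chi(\varepsilon)$ has mean zero and finite variance, then almost surely, for every $\delta>0$,
$$\sum_{s<t}w^s\chi(\varepsilon^s)=O\Big(\big(1+\textstyle\sum_{s<t}(w^s)^2\big)^{1/2+\delta}\Big).\tag{13}$$
Since $e_1(z^s,\theta^*)=O(|d^s|)$, we obtain
$$(L_1^t)'(\theta^*)=-\sum_{s<t}Q_\theta(z_1^s,\theta^*)\phi'(\varepsilon^s)+\tilde O(1)=\tilde O(t^{1/2}).\tag{14}$$

Let $\nu_r^t\propto\exp(L_1^t+rg^t)\mu_1$ for $r\in[0,1]$. These beliefs run from $\mu_1^t$ to $\mu_2^t$, and the estimates below are uniform in $r$. The exponent has slope $\tilde O(t^{1/2})$ at $\theta^*$ and second derivative at most $-It/4$ nearby. Its maximizer is therefore $\theta^*+\tilde O(t^{-1/2})$. The Gaussian bound in Lemma 3(i) gives, for each $j\geq 1$,
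$$\int|\theta-\theta^*|^jd\nu_r^t=\tilde O(t^{-j/2}).$$
By (2) with $\nu=1_{\theta^*}$, it follows that $z^t-z^*=\tilde O(t^{-1/2})$. The function $\psi^t$ associated by (2) with the pair $(\mu_1^t,\mu_2^t)$ then satisfies $(\psi^t)'(\theta^*)=\zeta+\tilde O(t^{-1/2})$.

Define the normalized random walk
$$Z^t=-\frac R{\sqrt{It}}\sum_{s<t}\phi'(\varepsilon^s)=\tilde O(1).$$
Apply (13) in (14) with $w^s=Q_\theta(z_1^s,\theta^*)-R=\tilde O(s^{-1/2})$. In the second derivative of $L_1^t$, replace $z^s$ by $z^*$, at a total cost of $\tilde O(t^{1/2})$, and apply (13) again. This gives
$$(L_1^t)'(\theta^*)=\sqrt{It}\,Z^t+\tilde O(1),\qquad(L_1^t)''(\theta^*)=-It+\tilde O(t^{1/2}).$$
Also $\sup|(L_1^t)'''|=O(t)$, $\log\mu_1$ is Lipschitz, and $N^t=\tilde O(1)$. Hence the log density of $u=\sqrt{It}(\theta-\theta^*)$ under $\nu_r^t$ is
$$\text{const}+Z^tu-u^2/2+\tilde O(t^{-1/2})(1+|u|^3).$$
Use this expansion on $|u|\le t^\delta$, for arbitrarily small $\delta$. By the Gaussian bound, the remaining region contributes less than any power of $1/t$ to each moment. With $\xi$ standard normal and $P_j(\lambda)=E(\lambda+\xi)^j$, we conclude that
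$$\int u^jd\nu_r^t=P_j(Z^t)+\tilde O(t^{-1/2}).$$

Taylor expansion of $\psi^t$ and $h$ now gives two formulas. Uniformly over holomorphic $h$,
$$\operatorname{Cov}_{\nu_r^t}(\psi^t,h)=\frac{\zeta h'(\theta^*)}{It}+\tilde O(t^{-3/2})N(h).\tag{15}$$
For a fixed $h$ with $h'(\theta)=\alpha(\theta-\theta^*)^k+O(|\theta-\theta^*|^{k+1})$,
$$\operatorname{Cov}_{\nu_r^t}(\psi^t,h)=\frac{\zeta\alpha P_k(Z^t)}{(It)^{1+k/2}}+\tilde O(t^{-(k+3)/2}).\tag{16}$$
The second formula uses Gaussian integration by parts: $\operatorname{Cov}(\lambda+\xi,(\lambda+\xi)^{k+1})=(k+1)P_k(\lambda)$.

**Step 3: The disagreement has a nonconstant limit.** Put $w^t=v^{t+1}-(1+B^t/t)v^t$. By (9),
$$w^t=b(\varepsilon^t)\cdot\Big(d^t-\frac{\zeta v^t}{It}\Big)+\tilde O(t^{-1/2})|d^t|.\tag{17}$$
We have $B^t=\tilde O(1)$ and $\sum_{j\le t}(B^j-\gamma)=\tilde O(t^{1/2})$. Taking logarithms and summing by parts gives, for large $t$ and uniformly in $s\ge t$,
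$$\prod_{j=t}^s(1+B^j/j)=(s/t)^\gamma\big(1+\tilde O(t^{-1/2})\big).$$
Since $v^s=\tilde O(1)$ and $\gamma>0$, we can solve the recursion from the future:
$$v^t=-\sum_{s\ge t}(t/s)^\gamma\big(1+\tilde O(t^{-1/2})\big)w^s.\tag{18}$$

By (3), (12) and (15), $d^t=\zeta v^t/(It)+\tilde O(t^{-3/2})$. So (17) gives $w^t=\tilde O(t^{-3/2})$, and (18) gives $v^t=\tilde O(t^{-1/2})$. Hence $d^t=\tilde O(t^{-3/2})$. By (9), there is a holomorphic $g^\infty$ with
$$N(g^t-g^\infty)=\tilde O(t^{-1/2}),\qquad(g^\infty)'(\theta^*)=0.$$
If $g^\infty$ were constant, we would have $N^t=\tilde O(t^{-1/2})$, contrary to (12). By analyticity, there are thus a random integer $k\ge1$ and a random $\alpha\ne0$ with
$$(g^\infty)'(\theta)=\alpha(\theta-\theta^*)^k+O(|\theta-\theta^*|^{k+1}).$$
Let $\mathcal E_k\subset\mathcal E_0$ be the event that this order equals $k$. It suffices to show that $\Pr(\mathcal E_k)=0$ for each fixed $k\geq1$.

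**Step 4: The past would predict the future.** We show by induction that, on $\mathcal E_k$,
$$N(g^t-g^\infty)=\tilde O(t^{-j/2})\qquad(1\le j\le k).$$
The case $j=1$ is Step 3. Assume the bound for $j$, so that $v^t=\tilde O(t^{-j/2})$. In (3), apply (15) to $g^t-g^\infty$ and (16) to $g^\infty$. This gives
$$d^t=\frac\zeta{It}\Big(v^t+\frac{\alpha P_k(Z^t)}{(It)^{k/2}}\Big)+\tilde O(t^{-(j+3)/2}).$$
By (17),
$$w^t=\frac{\alpha B^tP_k(Z^t)}{t(It)^{k/2}}+\tilde O(t^{-(j+3)/2}).\tag{19}$$
If $j<k$, then (18) gives $v^t=\tilde O(t^{-(j+1)/2})$, so $d^t=\tilde O(t^{-(j+3)/2})$. Summing (9) proves the bound for $j+1$.

Now insert (19) with $j=k$ into (18):
$$-(It)^{k/2}v^t=\alpha Y^t+\tilde O(t^{-1/2}),\qquad Y^t:=\sum_{s\ge t}\Big(\frac ts\Big)^{\gamma+k/2}\frac{B^sP_k(Z^s)}s.$$
Note that $Y^t=\tilde O(1)$. Let $\alpha^t=(g^t)^{(k+1)}(\theta^*)/k!$. By Cauchy's estimate, $\alpha^t=\alpha+\tilde O(t^{-1/2})$. Define $\hat Y^t=-(It)^{k/2}v^t/\alpha^t$, with $\hat Y^t=0$ if $\alpha^t=0$. Then $\hat Y^t$ depends only on the shocks before period $t$, and
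$$Y^t-\hat Y^t\to0\quad\text{almost surely on }\mathcal E_k.\tag{20}$$

**Step 5: Such prediction is impossible.** The variables $Y^t$ and $\hat Y^t$ are defined on the whole probability space. Redraw all shocks from period $t$ on, independently, and let $\tilde Y^t$ be the resulting value of $Y^t$. The redrawn sequence has the same law and the same $\hat Y^t$. By (20) and Lemma 6, for every $\delta>0$,
$$\Pr(\mathcal E_k)\le\liminf_{t\to\infty}\Pr(|Y^t-\tilde Y^t|\le\delta).\tag{21}$$

Each moment of $Z^s$ is bounded in $s$, and $B^s$ is independent of the earlier shocks. Replacing $B^s$ by $\gamma$ in $Y^t$ therefore causes an $L^2$ error of order $t^{-1/2}$. Discarding the terms with $s>\Lambda t$ causes an $L^1$ error of order $\Lambda^{-\gamma-k/2}$. Donsker's theorem, applied to the truncated sums, thus shows that $(Y^t,\tilde Y^t)$ converges in distribution to $\gamma(\Psi(W),\Psi(\tilde W))$, where
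$$\Psi(W)=\int_1^\infty r^{-\gamma-k/2-1}P_k\big(W(r)/\sqrt r\big)\,dr.$$
Here $W$ and $\tilde W$ are standard Brownian motions that agree until time one and have independent increments from each other afterwards.

Let $\xi=W(2)-W(1)$, and write $W(r)=W^\circ(r)+\xi\min\{r-1,1\}$ for $r\ge1$. The normal variable $\xi$ is independent of $(W^\circ,\tilde W)$. Since $P_k$ is monic of degree $k$, $\Psi(W)$ is, given $W^\circ$, a polynomial in $\xi$ of degree $k\ge1$. Its leading coefficient is
$$\int_1^\infty r^{-\gamma-k-1}\min\{r-1,1\}^k\,dr>0.$$
Hence $\Pr(\Psi(W)=\Psi(\tilde W))=0$. Applying the portmanteau theorem to (21) and letting $\delta\to0$ gives $\Pr(\mathcal E_k)=0$. This completes the proof of parts (ii) and (iii).

**Step 6: Part (iv).** Condition on a history with $\mu_1^t\ne\mu_2^t$, and let $S_i=S(z_i^t)$. If $S_1=S_2$, then (8) shows that the beliefs remain different. Otherwise, equality in period $t+1$ requires
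$$v^t=S_2\phi'(y^t-a-S_2\theta^*)-S_1\phi'(y^t-a-S_1\theta^*).$$
The right side is analytic in $y^t$. If it were constant, differentiating and taking suprema would give $|S_1|\sup|\phi''|=|S_2|\sup|\phi''|$. This is impossible, because $0<\sup|\phi''|<\infty$ and $S_1,S_2$ are distinct numbers of the same sign. So the equation has at most countably many solutions, while $y^t$ has a conditional density. Induction on $t$ gives $\Pr(\mathcal C)=0$. *Q.E.D.*

### C.4 Proof of Proposition 4

Apply Lemma 5 with the following two histories, driven by the same shocks. In the first, both players have the prior $\mu_1$. In the second, the priors are $(\mu_1,\mu_2)$. By Lemma 2, almost surely the first history has correct learning and $\|L_i^t/t+K_i\|\to0$. Fix such a path on which the averages of $B^t$ and $G^t$ converge to their means.

The eigenvalues of $M$ are $0$ and $\gamma$. Choose $\beta\in(\max\{0,\gamma\},1)$. Take $\eta,C,n_0$ from Lemma 4(i) and $\eta',T$ from Lemma 5. Fix $n\ge\max\{n_0,T\}$ such that all periods $t\ge n$ of the first history are $\eta'$-close.

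Let $\|\log(\mu_2/\mu_1)\|\to0$ along a sequence. Continuity of $\sigma$ and finitely many applications of (1) give $N^n\to0$. Far enough along the sequence, therefore,
$$|R|\,C(t/n)^\beta N^n\le\eta't\quad\text{for all }t\ge n.$$
If the pairs $(v^s,N^s)$ form an $\eta$-chain from $n$ to $t$, then Lemma 4(i) and this bound give $\|h_i^t\|\le\eta't$. Lemma 5 then extends the chain to $t+1$. By induction the chain never ends, so $\|h_i^t\|=O(t^\beta)=o(t)$.

By Lemma 3(i), learning is correct in the second history as well. Since this holds far enough along the sequence for almost every path, Fatou's lemma shows that the probability of correct learning tends to one. *Q.E.D.*
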